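\documentclass[11pt,oneside]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A Blackwell theorem for persistence and patience}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
An agent buys information about a stationary Markov state and acts on it every period.
I ask when a transition kernel and discount factor~$(K,\delta)$ yield lower ex ante costs than another pair~$(K',\delta')$ with the same invariant distribution, whatever the payoffs, signals and information costs.
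It is sufficient that~$K'$ runs~$K$ for a random number~$\tau\ge1$ of steps, with~$\tau=\infty$ meaning a fresh draw, and that~$\delta'\E[\delta^{-\tau};\tau<\infty]\le1$.
This condition is also necessary if~$\delta<1$ and the powers of~$K$ are linearly independent, as they are for a persistent Gaussian AR(1) process.
It then holds exactly when the first agent is willing to buy information whenever the second is.
The equivalence extends to renewal chains and, in the patient limit, to reversible mixing chains, but it fails for some three-state chains.
Two Gaussian AR(1) environments with equal variances and positive autocorrelations are ranked if and only if~$\rho'=\rho^k$ and~$\delta'\le\delta^k$ for an integer~$k\ge1$.

\vskip\baselineskip
\noindent{\itshape Keywords}: Blackwell order, information acquisition, Markov process, patience, persistence\par
\noindent{\itshape JEL classification}: C61, D81, D83
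\end{abstract}

\section{Introduction}

A firm that studies its market is buying an asset that depreciates.
The return depends on how long the findings stay relevant and on how much the firm cares about the future.
\cite{Davies-2026} works out the roles of these two forces, persistence and patience, when the state is a Gaussian AR(1) process, losses are quadratic, and signal precision has a constant price.
Which effects of persistence and patience hold regardless of functional forms?

I study an agent who tracks a stationary Markov state.
His \emph{environment} consists of the state's transition kernel~$K$ and his discount factor~$\delta$.
His \emph{problem} consists of a loss function, a menu of experiments, and their costs, all of which are arbitrary.
In the spirit of \cite{Blackwell-1953}, one environment \emph{dominates} another with the same invariant distribution if it gives weakly lower ex ante costs in every problem.

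My main result (Theorem~\ref{thm:main}) characterizes dominance.
Suppose~$\delta<1$ and the powers of~$K$ are linearly independent.
Then~$(K,\delta)$ dominates~$(K',\delta')$ if and only if there is a random number~$\tau\in\{1,2,\ldots,\infty\}$ such that
\begin{enumerate}
\item
one step of~$K'$ is~$\tau$ steps of~$K$, where infinitely many steps mean a fresh draw of the state;
\item
the discount factors satisfy~$\delta'\E[\delta^{-\tau};\tau<\infty]\le1$.
\end{enumerate}
The first condition says what ``less persistent'' must mean if all decision makers are to agree on it.
The second is an exact exchange rate between persistence and patience.
The same conditions characterize behavior: they hold if and only if the first agent finds learning worthwhile in every problem in which the second does.

The two conditions are sufficient for every kernel.
They are also necessary for renewal chains, and for reversible mixing chains in the patient limit (Proposition~\ref{prop:finite}).
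Necessity needs some hypothesis, since it fails for a three-state example (Proposition~\ref{prop:counter}).
I do not characterize dominance for all finite chains.

The results show that patience and persistence are not symmetric.
Patience always lowers ex ante costs, at least weakly.
In contrast, the only loss of persistence that every agent dislikes is an added chance that the state is redrawn (Proposition~\ref{prop:patience}).
Two familiar ways of adding persistence can backfire.
Raising the autocorrelation of a Gaussian AR(1) process at a fixed variance, or making a chain more likely to stay put, can raise costs and stop the agent from learning altogether (Propositions~\ref{prop:ar1} and~\ref{prop:sticky}).

The nearest antecedent is \cite{Peski-Toikka-2017}.
They order finite ergodic Markov chains by the limit values of zero-sum games in which one player observes the state.
The idea of defining persistence through all payoff functions is theirs, as is the appearance of mixtures of powers, which describe their order when eigenvalues are real.
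Their supplement considers fixed discount factors, and shows that the mixture description fails with complex eigenvalues.
In my model nobody observes the state, and information is bought adaptively from an arbitrary menu.
Theorem~\ref{thm:main} covers general state spaces, allows complex spectra, and ranks kernels and discount factors jointly.

\cite{Greenshtein-1996} and \cite{Renou-Venel-2024} extend Blackwell's theorem to dynamic problems by fixing the state process and comparing information sources.
I fix the sources and compare state processes.
\cite{Krishnamurthy-2016} gives sufficient conditions for such comparisons in monotone problems.
\cite{Quah-Strulovici-2013} and \cite{Shaiderman-2025} prove that values are monotone in patience in other settings.
The latter uses random erasures of memory, which are the simplest case of my imitation argument.
\cite{Steiner-etal-2017}, \cite{Weber-Nguyen-2018} and \cite{Barilla-2025} derive optimal ways to learn about a changing state under particular costs or processes.

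\section{Model}
\label{sec:model}

\paragraph{Environments}

The state lies in a standard Borel space~$\Theta$.
Fix a distribution~$\pi$ on~$\Theta$ that is not a point mass.
An environment is a pair~$(K,\delta)$, where~$K$ is a Markov kernel with~$\pi K=\pi$ and~$\delta\in(0,1]$.
The states satisfy~$\theta_1\sim\pi$ and~$\theta_{t+1}\sim K(\theta_t,\cdot)$, and do not respond to the agent's choices.\footnote{
Environments with different invariant distributions are never ranked.
Give the agent one action, whose loss is the indicator of a set on which the distributions disagree, or of its complement.
}
I identify kernels that agree~$\pi$-almost everywhere.
The kernel~$\Pi(\theta,\cdot)\equiv\pi$ redraws the state, and I write~$K^\infty\equiv\Pi$.

\paragraph{Problems}

A problem specifies standard Borel sets of experiments, signals and actions, a signal kernel~$F$, and non-negative measurable functions~$c$ and~$\ell$.
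In period~$t$ the agent picks an experiment~$x_t$, sees a signal~$s_t\sim F(\cdot\mid x_t,\theta_t)$, and takes an action~$a_t$.
His overall cost is
\[ \ell(a_t,\theta_t)+c(x_t,\theta_t). \]
Signals are his only source of information.
The menu includes a free, uninformative \emph{null} experiment, and the cost of staying uninformed,
\[ \Psi_0\equiv\inf_a\int\ell(a,\theta)\,\pi(\mathrm{d}\theta), \]
is finite.
The payoffs and signals in \cite{Davies-2026} form one such problem.
Entropy-based costs give others.\footnote{
Mutual information is the minimum, over signal distributions~$q$, of the expected Kullback--Leibler divergence of~$F(\cdot\mid x,\theta)$ from~$q$.
So list each pair~$(x,q)$ as an experiment, with that divergence as its (possibly infinite) cost.
}
A problem is \emph{simple} if it has finitely many actions, a bounded loss, and one non-null experiment, which has two signals and a state-independent cost.

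\paragraph{Policies}

Each period begins with a private, independent uniform draw~$\omega_t$, which lets the agent randomize.
A policy makes each choice a measurable function of the draws and signals seen so far.
For~$\delta<1$, the \emph{ex ante cost} is
\[ \Psi(K,\delta)\equiv\inf\,(1-\delta)\sum_{t=1}^\infty\delta^{t-1}\E\left[\ell(a_t,\theta_t)+c(x_t,\theta_t)\right], \]
where the infimum is over policies.
I set~$\Psi(K,1)\equiv\inf_{\delta<1}\Psi(K,\delta)$, which is the patient limit by Proposition~\ref{prop:patience}(i).
Learning is \emph{worthwhile} in~$(K,\delta)$ if~$\Psi(K,\delta)<\Psi_0$.
The environment~$(K,\delta)$ \emph{dominates}~$(K',\delta')$ if~$\Psi(K,\delta)\le\Psi(K',\delta')$ in every problem.

\paragraph{Kernels}

Each kernel acts as a contraction on the real Hilbert space~$L^2(\pi)$, which has inner product~$\ip{\cdot}{\cdot}$ and norm~$\norm{\cdot}$.
I say~$K$ has \emph{infinite order} if the operators~$I,K,K^2,\ldots$ are linearly independent.
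This holds whenever~$K$ has infinitely many eigenvalues, and fails whenever~$\Theta$ is finite.
The kernel is \emph{reversible} if it is self-adjoint, and \emph{mixing} if~$\norm{K^k-\Pi}<1$ for some finite~$k$.
Stationary Gaussian AR(1) processes and irreducible aperiodic finite chains are mixing.
An environment is \emph{regular} if~$\delta<1$ or~$K$ is mixing, so regularity only restricts the patient limit.

\section{Ranking environments}
\label{sec:ranking}

Call~$(K',\delta')$ an \emph{acceleration} of~$(K,\delta)$ if there is a random variable~$\tau\in\{1,2,\ldots,\infty\}$ such that
\begin{equation}
\label{eq:acceleration}
K'=\E[K^\tau]
\qquad\text{and}\qquad
\delta'\sum_{1\le k<\infty}\delta^{-k}\,\Prob(\tau=k)\le1.
\end{equation}
Accelerations play the role that garblings play in Blackwell's theorem.

\begin{theorem}
\label{thm:main}
Suppose~$(K,\delta)$ is regular and~$K$ has infinite order.
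For every environment~$(K',\delta')$, the following are equivalent:
\begin{enumerate}
\item[(i)]
$(K,\delta)$ dominates~$(K',\delta')$;
\item[(ii)]
learning is worthwhile in~$(K,\delta)$ in every simple problem in which it is worthwhile in~$(K',\delta')$;
\item[(iii)]
$(K',\delta')$ is an acceleration of~$(K,\delta)$.
\end{enumerate}
\end{theorem}

All proofs are in Appendix~\ref{sec:proofs}.
Statement~(i) implies~(ii) by definition, and does so for non-simple problems too.
The next two subsections explain the other implications.

\subsection{Why accelerations are dominated}

\begin{lemma}
\label{lem:imitation}
Every environment dominates its accelerations.
\end{lemma}

An agent facing~$K$ can imitate one facing~$K'$.
Each period he draws a lag~$k$, retrieves the history he was using~$k$ periods ago, and treats it as yesterday's history.
Several periods may build on the same earlier one, because using information does not use it up.
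So his histories form a random forest whose branches look like histories under~$K'$.

Long lags are unavailable in the early periods, which carry the most weight.
To obtain the right discounted frequencies, he must therefore call on lag~$k$ with the adjusted probability
\begin{equation}
\label{eq:beta}
\beta_k\equiv\delta'\delta^{-k}\,\Prob(\tau=k).
\end{equation}
The inequality in~\eqref{eq:acceleration} says that these probabilities sum to at most one.
Fresh draws do not enter it, because he can invent an irrelevant history at any time.

\subsection{Why only accelerations are dominated}

Let~$L^2_0$ be the mean-zero functions in~$L^2(\pi)$, and write beliefs as densities~$1+y$ with respect to~$\pi$.
Without new signals, a belief~$1+y$ becomes~$1+K^{*k}y$ after~$k$ periods, where~$K^*$ is the adjoint of~$K$.
A \emph{betting function} is a function on~$L^2_0$ of the form
\begin{equation}
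\label{eq:bet}
\phi(y)=\max\left\{0,\ \ip{f_1}{y}-w_1,\ \ldots,\ \ip{f_n}{y}-w_n\right\},
\end{equation}
with~$f_i\in L^2_0$ and~$w_i\ge0$.
It is the value of choosing among bets that are not profitable under the prior.

\begin{lemma}
\label{lem:news}
Suppose~$(K,\delta)$ is regular and statement~(ii) of Theorem~\ref{thm:main} holds.
Then, for each~$z\in L^2_0$ and each betting function~$\phi$,
\begin{equation}
\label{eq:news}
\sum_{k=1}^\infty(\delta')^k\phi\left(K'^{*k}z\right)\le\sum_{k=1}^\infty\delta^k\phi\left(K^{*k}z\right).
\end{equation}
\end{lemma}

Inequality~\eqref{eq:news} compares the future values of one piece of news.
If it fails, then I sell the agent an alarm that rarely rings, at a price between the two values.
The main work is to show that no adaptive pattern of repeated purchases pays off in~$(K,\delta)$.

Now define the discounted operators
\[ A\equiv\delta K^*\quad\text{and}\quad B\equiv\delta'K'^*\qquad\text{on }L^2_0. \]
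If~$(K,\delta)$ is regular, then~$A$ has spectral radius below one.
So~$g(A)$ is defined for each~$g$ in the ring~$\mathcal{R}$ of real power series that converge on the open unit disc.
A separation argument like Blackwell's turns~\eqref{eq:news} into a matching of dates across the two environments.

\begin{lemma}
\label{lem:matching}
Suppose~$(K,\delta)$ is regular and statement~(ii) of Theorem~\ref{thm:main} holds.
For each~$y\in L^2_0$ and integer~$J\ge1$, there are series~$g_j(\zeta)=\sum_{k\ge1}g_{jk}\zeta^k$, $j=1,\ldots,J$, with non-negative coefficients such that
\[ B^jy=g_j(A)y,\qquad g_j(\delta)\le(\delta')^j,\qquad\text{and}\qquad\sum_{j=1}^Jg_{jk}\le1\ \text{ for each }k. \]
\end{lemma}

The series in Lemma~\ref{lem:matching} may depend on the news~$y$.
Infinite order rules this out.
The next lemma is a version of a result of \cite{Douglas-Foias-1976}, for which I give a short proof.

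\begin{lemma}
\label{lem:global}
Suppose~$(K,\delta)$ is regular and~$K$ has infinite order.
\begin{enumerate}
\item[(i)]
There is~$y_0\in L^2_0$ such that~$g(A)y_0\ne0$ for each non-zero~$g\in\mathcal{R}$.
\item[(ii)]
Let~$T$ be a linear map on~$L^2_0$.
If for each~$y$ there is~$g_y\in\mathcal{R}$ with~$Ty=g_y(A)y$, then~$T=g_{y_0}(A)$.
\end{enumerate}
\end{lemma}

So a single series~$\beta$ satisfies~$B=\beta(A)$, which gives the equality in~\eqref{eq:acceleration}.
Date~$j$ in the second environment must then be matched using the series~$\beta^j$.
If the coefficients of~$\beta$ summed to more than one, then these matches would eventually claim more dates than the first environment has.
This gives the inequality.

\subsection{Kernels of finite order}

The equivalence in Theorem~\ref{thm:main} also holds in two leading cases that allow finitely many states.
Define the \emph{renewal} kernel~$R_\lambda\equiv\lambda I+(1-\lambda)\Pi$ for~$\lambda\in[0,1)$.
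Every irreducible two-state chain with non-negative autocorrelation has this form.

\begin{proposition}
\label{prop:finite}
Statements~(i)--(iii) of Theorem~\ref{thm:main} are equivalent if
\begin{enumerate}
\item[(a)]
$\delta=1$, and~$K$ is reversible and mixing; or
\item[(b)]
$K=R_\lambda$.
In this case they hold if and only if~$K'=R_{\lambda'}$ with~$0\le\lambda'\le\lambda$ and~$\delta'\lambda'\le\delta\lambda$.
\end{enumerate}
\end{proposition}

Part~(b) shows that persistence can make up for impatience, whereas no amount of patience makes up for a lower~$\lambda$.

With finitely many states, the agent can sometimes imitate more processes by letting his lag depend on what he has seen.
So the infinite order assumption cannot be deleted from Theorem~\ref{thm:main}.

\begin{proposition}
\label{prop:counter}
There are mixing kernels~$K$ and~$K'$ on three states such that~$(K,\delta)$ dominates~$(K',\delta)$ for each~$\delta\in[1/2,1]$, but~$K'$ is not of the form~$\E[K^\tau]$.
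\end{proposition}

\section{Comparative statics}

\subsection{How ex ante costs depend on patience and persistence}

\begin{proposition}
\label{prop:patience}
Let~$K$ and~$K'$ be any kernels that preserve~$\pi$.
\begin{enumerate}
\item[(i)]
If~$\delta\ge\delta'$, then~$(K,\delta)$ dominates~$(K,\delta')$.
\item[(ii)]
$(K,\delta)$ dominates~$(K',\delta)$ for every~$\delta$ if and only if~$K'=\lambda K+(1-\lambda)\Pi$ for some~$\lambda\in[0,1]$.
\end{enumerate}
Suppose also that~$K$ has infinite order.
\begin{enumerate}
\item[(iii)]
If~$(K,\delta)$ dominates~$(K',\delta)$ at one discount factor, then it does so at all higher ones.
\item[(iv)]
If~$K'=\lambda K^k+(1-\lambda)\Pi$ with~$\lambda\in[0,1]$ and~$1\le k<\infty$, then~$(K,\delta)$ dominates~$(K',\delta)$ if and only if~$\lambda\le\delta^{k-1}$.
\end{enumerate}
\end{proposition}

Parts~(iii) and~(iv) say that patience makes the benefit of persistence more robust.
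For example, let~$K'=(K^2+\Pi)/2$.
An agent with~$\delta\ge1/2$ weakly prefers~$K$ in every problem.
An agent with~$\delta<1/2$ sometimes strictly prefers~$K'$.
This is because some news becomes useful only after the state has moved on, and a faster state shortens the wait.

Next let~$\pi=\Ncal(0,v)$, and let~$K_\rho$ be the kernel of the process~$\theta_{t+1}=\rho\theta_t+\eta_{t+1}$ with independent shocks~$\eta_{t+1}\sim\Ncal(0,(1-\rho^2)v)$.

\begin{proposition}
\label{prop:ar1}
Let~$\rho,\rho'\in(0,1)$.
Then~$(K_\rho,\delta)$ dominates~$(K_{\rho'},\delta')$ if and only if~$\rho'=\rho^k$ and~$\delta'\le\delta^k$ for some integer~$k\ge1$.
In particular, if~$\delta<1$ and~$\rho\ne\rho'$, then there is a simple problem in which learning is worthwhile in~$(K_{\rho'},\delta)$ but not in~$(K_\rho,\delta)$.
\end{proposition}

\cite{Davies-2026} finds that steady-state costs rise with~$\rho$.
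He holds the shock variance fixed, so~$v$ rises too.
Suppose instead that~$v$ is fixed and the prior is~$\pi$.
A posterior variance~$V$ then leads to a prediction variance~$v-\rho^2(v-V)$, which falls with~$\rho$.
So persistence lowers the cost of every sequence of precisions in his problem.
Proposition~\ref{prop:ar1} shows that this conclusion also depends on the problem.

Another common way to add persistence is to let the state stay put with some probability.
This always helps for renewal chains, by Proposition~\ref{prop:finite}(b), but those chains are exceptional.

\begin{proposition}
\label{prop:sticky}
Let~$K'$ be reversible and mixing, with non-negative spectrum, and suppose it is not a renewal kernel.
Let~$K=(1-\alpha)I+\alpha K'$ with~$\alpha\in(0,1)$.
For each~$\delta'$, there is a simple problem in which learning is worthwhile in~$(K',\delta')$ but is not worthwhile in~$(K,\delta)$ for any~$\delta$.
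\end{proposition}

\subsection{Steady-state costs}

I have ranked environments by the cost the agent minimizes.
\cite{Davies-2026} shows that, in his model, patience also makes steady-state beliefs more precise and steady-state costs lower.
Those two conclusions do not extend to all problems, for the reason behind the reswitching examples in capital theory \citep{Samuelson-1966}.

Let~$u_t\sim\Ncal(0,8)$ and~$v_t\sim\Ncal(0,6)$ be independent of each other and over time, and let~$\theta_t=(u_t,u_{t+1},u_{t+2},v_t,v_{t+1})$.
The agent estimates~$(u_t,v_t)$ under squared error.
Each period he may see~$u_{t+2}$ for free or~$v_{t+1}$ at cost one, but not both.
These options are worth~$8\delta^2$ and~$6\delta-1$, regardless of his other choices.
So he takes the first if~$\delta<1/4$ and the second if~$1/4<\delta<1/2$.
As~$\delta$ rises past~$1/4$, his steady-state squared error rises from~$6$ to~$8$, and his steady-state overall cost rises from~$6$ to~$9$.

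{\raggedright
}

\appendix
\numberwithin{equation}{section}

\clearpage
\section{Proofs}
\label{sec:proofs}

Sums over~$k$ range over finite values only.
I repeatedly use the fact that a linear map for which every non-zero vector is an eigenvector is a multiple of the identity.

\subsection{Proof of Lemma~\ref{lem:imitation}}

Condition~\eqref{eq:acceleration} survives a fall in~$\delta'$, and~$\Psi(K',1)$ is an infimum over smaller discount factors.
So I may assume~$\delta'<1$.
Define~$\beta_k$ by~\eqref{eq:beta}.
Then~$\sum_k\beta_k\le1$ and
\[ b\equiv\sum_k\beta_k\delta^k=\delta'\,\Prob(\tau<\infty)<1. \]

Fix a problem and a policy~$\sigma$.
A \emph{record} is a finite, possibly empty, list~$r=(\omega_1,s_1,\ldots,\omega_n,s_n)$.
To \emph{run~$\sigma$ from~$r$} is to draw a new~$\omega$, perform the experiment that~$\sigma$ prescribes, observe its signal~$s$, take the prescribed action, and append~$(\omega,s)$ to~$r$.
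Let~$h(r,\theta)$ be the expected overall cost of doing so in state~$\theta$.
For a measure~$\mu$ on record--state pairs, let~$\mu S$ be the measure obtained by running~$\sigma$ once while holding the state fixed.
Let~$\mu K$ be the measure obtained by moving the state while holding the record fixed.

Suppose~$\sigma$ is used in~$(K',\delta')$.
Let~$m_t$ be the joint law of~$\theta_t$ and the record at the start of period~$t$, and put~$m\equiv(1-\delta')\sum_t(\delta')^{t-1}m_t$.
The ex ante cost of~$\sigma$ is~$\int h\,\mathrm{d}m$.
Since~$m_{t+1}=m_tSK'$, we have
\begin{equation}
\label{eq:m-original}
m=(1-\delta')\,1_\emptyset\otimes\pi+\delta'\,mSK',
\end{equation}
where~$1_\emptyset$ is the point mass on the empty record.
Let~$\bar m$ be the record marginal of~$mS$, so that~$mS\Pi=\bar m\otimes\pi$.
The state marginal of~$mS$ is~$\pi$, so substituting~$K'=\E[K^\tau]$ gives
\begin{equation}
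\label{eq:m}
m=\sum_k\beta_k\delta^k\,mSK^k+(1-b)\,\nu\otimes\pi,
\qquad
\nu\equiv\frac{(1-\delta')1_\emptyset+\delta'\,\Prob(\tau=\infty)\,\bar m}{1-b}.
\end{equation}
Here~$\nu$ is a probability distribution on records.

Now consider the following policy in~$(K,\delta)$.
In period~$t$, draw an independent lag~$\xi_t$ that equals~$k$ with probability~$\beta_k$ and~$\infty$ with the remaining probability.
If~$\xi_t<t$, then adopt the record with which period~$t-\xi_t$ ended.
Otherwise adopt an independent draw from~$\nu$.
Then run~$\sigma$ from the adopted record.
There are two cases.

\begin{enumerate}
\item[(i)]
Suppose~$\delta<1$.
Let~$n_t$ be the joint law of the adopted record and~$\theta_t$.
The record that ends period~$t-k$ depends only on~$\theta_1,\ldots,\theta_{t-k}$ and on noise independent of the states.
So the Markov property gives
\[ n_t=\sum_{k<t}\beta_k\,n_{t-k}SK^k+\Big(1-\sum_{k<t}\beta_k\Big)\,\nu\otimes\pi. \]
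Multiplying by~$(1-\delta)\delta^{t-1}$ and summing shows that~$n\equiv(1-\delta)\sum_t\delta^{t-1}n_t$ also solves~\eqref{eq:m}.
Markov kernels do not increase total variation, so~$\norm{n-m}_{\mathrm{TV}}\le b\norm{n-m}_{\mathrm{TV}}$.
Hence~$n=m$, and the new policy costs exactly~$\int h\,\mathrm{d}m$.

\item[(ii)]
Suppose~$\delta=1$, so that~$\sum_k\beta_k=b$.
Call period~$t$ \emph{idle} if~$t\le\xi_t<\infty$, or if~$\xi_t<t$ and period~$t-\xi_t$ is idle.
Modify the policy so that idle periods use the null experiment and a fixed action with expected loss at most~$\Psi_0+1$.
Let~$n_t$ be the law of the adopted record and~$\theta_t$, restricted to the event that~$t$ is not idle.
Then
\[ n_t=\sum_{k<t}\beta_k\,n_{t-k}SK^k+(1-b)\,\nu\otimes\pi, \]
so~$n_t\le m$ by~\eqref{eq:m} and induction.
The probability~$i_t$ that~$t$ is idle satisfies~$i_t=\sum_{k<t}\beta_ki_{t-k}+\sum_{k\ge t}\beta_k$.
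Thus~$\limsup i_t\le b\limsup i_t$, and so~$i_t\to0$.
Idleness is independent of the states, so the expected cost in period~$t$ is at most~$\int h\,\mathrm{d}m+i_t(\Psi_0+1)$.
Letting the discount factor rise to one gives~$\Psi(K,1)\le\int h\,\mathrm{d}m$.
\end{enumerate}
Taking the infimum over~$\sigma$ completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:news}}

Regularity implies~$D\equiv\sum_{k\ge0}\norm{A^k}<\infty$.
Write~$\phi$ as in~\eqref{eq:bet} and put~$\Lambda\equiv\max_i\norm{f_i}$.

\paragraph{Reduction}

The~$k$th term on the right of~\eqref{eq:news} is continuous in~$z$ and the~$(f_i,w_i)$, and is at most~$\Lambda\norm{A^k}\norm{z}$.
So the right-hand side is continuous.
The left-hand side is a sum of non-negative continuous functions, so it is lower semicontinuous.
By density, it suffices to prove~\eqref{eq:news} when~$z$ and the~$f_i$ are bounded and each~$w_i>0$.
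Dividing~$z$ and multiplying the~$f_i$ by the same positive constant changes neither side.
So I also assume~$\lvert z\rvert\le1/2$.

Define
\[ H(y)\equiv\sum_{k\ge0}\delta^k\phi(K^{*k}y). \]
This function is non-negative and Lipschitz with constant~$L\equiv\Lambda D$.
Choose~$\eta>0$ with~$2\eta\Lambda\le\min_iw_i$.
Then~$H(y)=0$ whenever~$\norm{y}\le2\eta$.
Suppose~\eqref{eq:news} fails.
Adding~$\phi(z)$ to both sides shows that there is a number~$\kappa$ with
\[ H(z)<\kappa<\sum_{k\ge0}(\delta')^k\phi(K'^{*k}z). \]

\paragraph{The problem}

There are actions~$0,1,\ldots,n$, with losses~$\ell(0,\theta)=C$ and~$\ell(i,\theta)=C+w_i-f_i(\theta)$.
The constant~$C$ is large enough to make losses non-negative.
The least expected loss at belief~$1+y$ is~$C-\phi(y)$, and~$\Psi_0=C$.
The non-null experiment costs~$\epsilon\kappa$ and rings an alarm with probability~$\epsilon(1+z(\theta))$, where~$\epsilon\in(0,1/3]$.
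This problem is simple.

\paragraph{Learning is worthwhile in~$(K',\delta')$}

Let the agent buy the experiment in the first period only.
The alarm rings with probability~$\epsilon$ and yields the posterior~$1+z$.
If it rings, then he takes the best action given his belief in every period.
Otherwise he always takes action~$0$.
With discount factor~$d<1$, this costs
\[ C-(1-d)\,\epsilon\Big(\sum_{k\ge0}d^k\phi(K'^{*k}z)-\kappa\Big). \]
This is below~$C$ for~$d=\delta'$ if~$\delta'<1$, and for~$d$ near one if~$\delta'=1$.

\paragraph{The effect of one purchase}

Suppose the agent buys at a belief~$1+y$.
The alarm rings with probability~$e=\epsilon(1+\ip{y}{z})$.
Here~$1+\ip{y}{z}\in[1/2,3/2]$, because it is the mean of~$1+z$ under that belief.
Let~$1+Y$ be the random posterior, with~$Y=y_+$ after an alarm and~$Y=y_-$ otherwise.
Bayes' rule gives
\[ y_+-z=\frac{(1+z)(y-\ip{y}{z})}{1+\ip{y}{z}}
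\qquad\text{and}\qquad
e(y_+-y)+(1-e)(y_--y)=0. \]
The first identity implies~$\norm{y_+-z}\le5\norm{y}$, and hence~$\norm{y_+-y}\le6\norm{y}+1$.
Since~$e\le3\epsilon/2\le1/2$, the second then implies
\begin{equation}
\label{eq:movement}
\max\left\{\E\norm{Y-y},\ \norm{y_--y}\right\}\le3\epsilon\,(6\norm{y}+1).
\end{equation}

Take~$\epsilon$ small enough that~$3\epsilon(6\eta+1)\le\eta$.
If~$\norm{y}\le\eta$, then~$H(y)=H(y_-)=0$, and so
\[ \E H(Y)-H(y)=eH(y_+)\le\epsilon\,(1+\norm{y})\left(H(z)+5L\norm{y}\right). \]
If~$\norm{y}>\eta$, then~\eqref{eq:movement} gives~$\E H(Y)-H(y)\le3\epsilon L(6+1/\eta)\norm{y}$.
So there is a constant~$M>0$, independent of~$\epsilon$ and~$y$, such that
\begin{equation}
\label{eq:purchase}
\E H(Y)-H(y)\le\epsilon\left(H(z)+M\norm{y}\right).
\end{equation}

\paragraph{Learning is not worthwhile in~$(K,\delta)$}

The norm~$N(y)\equiv\sum_{k\ge0}\norm{A^ky}$ satisfies~$N(y)\le D\norm{y}$ and~$N(Ay)=N(y)-\norm{y}$.
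Define
\[ G(y)\equiv H(y)+2\epsilon MN(y), \]
and fix~$d<1$ with~$0<d\le\delta$.
Since~$G\ge0$ and~$H(y)=\phi(y)+\delta H(K^*y)$, we have
\begin{equation}
\label{eq:no-buy}
\phi(y)+dG(K^*y)\le H(y)+2\epsilon MN(Ay)\le G(y).
\end{equation}
The triangle inequality and~\eqref{eq:movement} give
\[ \E N(AY)\le N(y)-\norm{y}+3\epsilon D(6\norm{y}+1). \]
Apply the first inequality in~\eqref{eq:no-buy} at~$Y$, and combine it with this bound and~\eqref{eq:purchase}.
The result is
\[ \E\left[\phi(Y)+dG(K^*Y)\right]-\epsilon\kappa
\le G(y)+\epsilon\Big(H(z)-\kappa+6\epsilon MD+M(36\epsilon D-1)\norm{y}\Big). \]
Take~$\epsilon$ small enough that~$6\epsilon MD\le\kappa-H(z)$ and~$36\epsilon D\le1$.
This choice does not depend on~$d$ or~$y$, and it yields
\begin{equation}
\label{eq:buy}
\E\left[\phi(Y)+dG(K^*Y)\right]-\epsilon\kappa\le G(y).
\end{equation}

Consider any policy, and let~$1+y_t$ be the belief at the start of period~$t$.
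It takes finitely many values, each a bounded density, and~$y_1=0$.
By~\eqref{eq:no-buy} and~\eqref{eq:buy}, whether or not the agent buys,
\[ C-\E\left[\ell(a_t,\theta_t)+c(x_t,\theta_t)\right]\le\E G(y_t)-d\,\E G(y_{t+1}). \]
Multiply by~$d^{t-1}$ and sum over~$t$.
The right-hand side telescopes, and its partial sums are at most~$G(0)=0$.
So~$\Psi(K,d)\ge C$ for each such~$d$, and hence~$\Psi(K,\delta)\ge\Psi_0$.
This contradicts statement~(ii).\qed

\subsection{Proof of Lemma~\ref{lem:matching}}

Let~$\mathcal{G}$ be the set of non-negative arrays~$(g_{jk})_{j\le J,\,k\ge1}$ with~$\sum_jg_{jk}\le1$ for each~$k$.
It is convex, and compact in the product topology.
Define
\[ \mathcal{C}\equiv\left\{\left(g_j(A)y,\,m_j\right)_{j\le J}\ :\ g\in\mathcal{G},\ g_j(\delta)\le m_j<\infty\text{ for each }j\right\}\subset(L^2_0\times\R)^J. \]
The map~$g\mapsto g_j(A)y$ is continuous because~$\sum_k\norm{A^k}<\infty$, and~$g\mapsto g_j(\delta)$ is lower semicontinuous.
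So~$\mathcal{C}$ is closed.
It is also convex and contains zero.
The lemma says that it contains~$(B^jy,(\delta')^j)_{j\le J}$.

Suppose not.
Strict separation gives~$f_j\in L^2_0$ and~$w_j\in\R$ such that
\[ \sum_{j=1}^J(\delta')^j\left(\ip{f_j}{K'^{*j}y}-w_j\right)>\sup_{(v_j,m_j)_j\in\mathcal{C}}\ \sum_{j=1}^J\left(\ip{f_j}{v_j}-w_jm_j\right). \]
Each~$m_j$ is unbounded above, so each~$w_j\ge0$.
Let~$\phi$ be the betting function defined by the pairs~$(f_j,w_j)$.
The left-hand side is at most~$\sum_{j\ge1}(\delta')^j\phi(K'^{*j}y)$.
For a finitely supported~$g$ and~$m_j=g_j(\delta)$, the sum on the right equals
\[ \sum_{k\ge1}\delta^k\sum_{j=1}^Jg_{jk}\left(\ip{f_j}{K^{*k}y}-w_j\right). \]
For each~$k$ up to a cutoff, put unit weight on a best~$j$ if its term is positive, and no weight otherwise.
Raising the cutoff shows that the supremum is at least~$\sum_{k\ge1}\delta^k\phi(K^{*k}y)$.
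This contradicts Lemma~\ref{lem:news}.\qed

\subsection{Proof of Lemma~\ref{lem:global}}

\begin{enumerate}
\item[(i)]
No non-zero polynomial~$p$ satisfies~$p(A)=0$.
Otherwise~$(\zeta-1)p(\delta\zeta)$ would annihilate~$K^*$ on all of~$L^2(\pi)$, and so would annihilate~$K$.
I use the following theorem of \cite{Kaplansky-1954}: if~$A$ is a bounded operator on a Banach space and each vector is annihilated by some non-zero polynomial in~$A$, then one non-zero polynomial in~$A$ annihilates all vectors.
(The real case follows by complexification.)
So there is~$y_0$ with~$p(A)y_0\ne0$ for each non-zero polynomial~$p$.

Let~$g\in\mathcal{R}$ be non-zero, and choose~$r<1$ above the spectral radius of~$A$.
Then~$g$ has finitely many zeros with~$\lvert\zeta\rvert\le r$.
So~$g=up$, where~$p$ is a non-zero real polynomial and~$u\in\mathcal{R}$ has no such zeros.
The series of~$1/u$ has radius of convergence above~$r$, so~$u(A)$ is invertible.
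Hence~$g(A)y_0=u(A)p(A)y_0\ne0$.

\item[(ii)]
Replacing~$T$ with~$T-g_{y_0}(A)$, I may assume~$Ty_0=0$ and must show that~$T=0$.
Fix~$y$ and choose~$h\in\mathcal{R}$ with~$Ty=h(A)y$.
For each~$t\in\R$, choose~$q_t\in\mathcal{R}$ with~$T(y_0+ty)=q_t(A)(y_0+ty)$.
Then
\begin{equation}
\label{eq:pencil}
q_t(A)y_0=t\,(h-q_t)(A)y.
\end{equation}
If~$q_1=0$, then~$Ty=T(y_0+y)=0$.
Otherwise put~$a\equiv q_1$ and~$b\equiv h-q_1$.
Then~$a(A)y_0=b(A)y$, so~$b\ne0$ by part~(i).
Applying~$b(A)$ to~\eqref{eq:pencil} gives~$(bq_t)(A)y_0=t\,(a(h-q_t))(A)y_0$.
Part~(i) then implies
\[ (b+ta)\,q_t=t\,ah\qquad\text{for each }t\in\R. \]
Take any~$\zeta\in(-1,1)$ with~$a(\zeta)b(\zeta)\ne0$, and evaluate this identity at~$\zeta$ with~$t=-b(\zeta)/a(\zeta)$.
This gives~$h(\zeta)=0$.
Such points are dense in~$(-1,1)$, so~$h=0$ and~$Ty=0$.\qed
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:main}}

Lemma~\ref{lem:imitation} shows that~(iii) implies~(i), and~(i) implies~(ii) by definition.
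Suppose~(ii) holds.

Take~$y_0$ from Lemma~\ref{lem:global}(i).
Let~$\beta(\zeta)=\sum_{k\ge1}\beta_k\zeta^k$ be the series that Lemma~\ref{lem:matching} provides for~$y=y_0$ and~$J=1$.
It has non-negative coefficients and satisfies~$\beta(\delta)\le\delta'$.
Lemma~\ref{lem:matching} also shows that~$T=B$ meets the hypothesis of Lemma~\ref{lem:global}(ii).
Hence~$B=\beta(A)$.

Define~$\tau$ by
\begin{equation}
\label{eq:tau}
\Prob(\tau=k)=\frac{\beta_k\delta^k}{\delta'}\quad(1\le k<\infty),
\qquad
\Prob(\tau=\infty)=1-\frac{\beta(\delta)}{\delta'}.
\end{equation}
Since~$\Pi$ vanishes on~$L^2_0$, the identity~$B=\beta(A)$ says that the adjoints of~$K'$ and~$\E[K^\tau]$ agree on~$L^2_0$.
They also agree on constants.
So~$K'=\E[K^\tau]$ as operators.
The kernels then agree almost everywhere, because the Borel sets of~$\Theta$ are countably generated.

The inequality in~\eqref{eq:acceleration} is now equivalent to~$\sum_k\beta_k\le1$.
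Apply Lemma~\ref{lem:matching} to~$y_0$ with any~$J$.
Then~$g_j(A)y_0=B^jy_0=\beta(A)^jy_0$, so~$g_j=\beta^j$ by Lemma~\ref{lem:global}(i).
Thus, for each~$\zeta\in(0,1)$,
\[ \sum_{j=1}^J\beta(\zeta)^j=\sum_{k\ge1}\zeta^k\sum_{j=1}^Jg_{jk}\le\frac{\zeta}{1-\zeta}. \]
This holds for every~$J$, so~$\beta(\zeta)<1$.
Letting~$\zeta$ rise to one gives~$\sum_k\beta_k\le1$.\qed

\subsection{Proof of Proposition~\ref{prop:finite}}

In both cases~$(K,\delta)$ is regular, and only the step from~(ii) to~(iii) needs a new proof.
Suppose~(ii) holds.

\begin{enumerate}
\item[(a)]
By Theorem~\ref{thm:main}, I may assume that~$K$ does not have infinite order.
Then~$A$ is self-adjoint and is annihilated by a non-zero polynomial.
So~$L^2_0$ is the direct sum of finitely many eigenspaces~$E_i$, with eigenvalues~$\lambda_i$.
By Lemma~\ref{lem:matching}, each eigenvector of~$A$ is an eigenvector of~$B$, so~$B$ acts on~$E_i$ as a scalar~$b_i$.
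Let~$y$ have a non-zero component in each~$E_i$, and let~$\beta$ be the series that Lemma~\ref{lem:matching} provides for~$y$ and~$J=1$.
Then~$b_i=\beta(\lambda_i)$ for each~$i$, so~$B=\beta(A)$.
Since~$\delta=1$, we also have~$\sum_k\beta_k=\beta(\delta)\le\delta'\le1$.
So the variable~$\tau$ defined by~\eqref{eq:tau} satisfies~\eqref{eq:acceleration}.

\item[(b)]
Here~$A=\delta\lambda I$.
By Lemma~\ref{lem:matching}, every non-zero vector is an eigenvector of~$B$, so~$B=\delta'\lambda'I$ for some~$\lambda'$.
Applying that lemma to any~$y\ne0$ gives
\[ 0\le\delta'\lambda'=g_1(\delta\lambda)\le\lambda g_1(\delta)\le\lambda\delta'
\qquad\text{and}\qquad
\sum_{j=1}^J(\delta'\lambda')^j=\sum_{j=1}^Jg_j(\delta\lambda)\le\sum_{k\ge1}(\delta\lambda)^k. \]
The first chain shows that~$K'=R_{\lambda'}$ with~$0\le\lambda'\le\lambda$.
The second holds for every~$J$, so~$\delta'\lambda'\le\delta\lambda$.
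Conversely, given these conditions, let~$\tau=1$ with probability~$\lambda'/\lambda$ and~$\tau=\infty$ otherwise, reading~$0/0$ as zero.
This~$\tau$ satisfies~\eqref{eq:acceleration}.\qed
\end{enumerate}

\subsection{Proof of Proposition~\ref{prop:counter}}

Let~$\Theta$ be the integers modulo three and let~$\pi$ be uniform.
Let~$U$ and~$Q$ be the deterministic kernels~$\theta\mapsto\theta+1$ and~$\theta\mapsto-\theta$.
Put
\[ K\equiv\tfrac12(U+\Pi)\qquad\text{and}\qquad K'\equiv\epsilon Q+(1-\epsilon)\Pi,\qquad\epsilon\equiv1/600. \]
Both kernels are mixing.
They do not commute, so~$K'$ is not of the form~$\E[K^\tau]$.

The space~$L^2_0$ is a plane, on which~$U^*$ is a rotation through~$120$ degrees and~$Q^*$ is a reflection.
So~$Q^*y$ has the same length as the three vectors~$U^{*k}y$, $k=1,2,3$, and lies in the cone spanned by two of them.
Hence there are measurable coefficients~$\alpha_k(y)\in[0,2]$ with~$Q^*y=\sum_{k=1}^3\alpha_k(y)U^{*k}y$.

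Let~$\delta'=\delta\in[1/2,1)$.
Fix a problem and a policy~$\sigma$, and define~$S$, $m$ and~$\bar m$ as in the proof of Lemma~\ref{lem:imitation}.
Let~$1+y_r$ be the conditional density of the state given the record~$r$ under~$mS$.
Define
\[ p_k(r)\equiv3\delta\epsilon\,(2/\delta)^k\alpha_k(y_r)\le48\epsilon/\delta^2<1/3. \]
Consider the following policy in~$(K,\delta)$.
In period~$t$, draw~$k$ uniformly from~$\{1,2,3\}$.
If~$k<t$ and period~$t-k$ ended with record~$r$, then adopt~$r$ with probability~$p_k(r)$.
In all other events, adopt an independent draw from a distribution~$\nu$ chosen below.
Then run~$\sigma$ from the adopted record.

Write~$\mu T\equiv\sum_{k=1}^3(\delta^k/3)\,(p_k\cdot\mu S)K^k$, and let a subscript~$\Theta$ denote a state marginal.
Each~$\theta_t$ has law~$\pi$, so the discounted law~$n$ of the adopted record and the state satisfies
\begin{equation}
\label{eq:n-counter}
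n=nT+\nu\otimes\left(\pi-(nT)_\Theta\right).
\end{equation}
The right-hand side is a contraction in total variation, with modulus at most~$2/3$.
So~\eqref{eq:n-counter} has only one solution.

With respect to~$\bar m\otimes\pi$, the measure~$\delta\,mSK'$ has density~$\delta+\delta\epsilon Q^*y_r$.
Since~$K^{*k}=2^{-k}U^{*k}$ on~$L^2_0$, the measure~$mT$ has density~$q(r)+\delta\epsilon Q^*y_r$, where
\[ q(r)\equiv\delta\epsilon\sum_{k=1}^32^k\alpha_k(y_r)\le28\delta\epsilon<\delta. \]
So~\eqref{eq:m-original} gives
\[ m-mT=\left[(1-\delta)1_\emptyset+(\delta-q)\,\bar m\right]\otimes\pi. \]
Let~$\nu$ be the measure in brackets, normalized to have mass one.
Since~$m_\Theta=\pi$, the measure~$m$ solves~\eqref{eq:n-counter}.
Hence~$n=m$, and the two policies have the same cost.
The case~$\delta=1$ follows by taking limits, since~$\Psi$ is monotone in the discount factor by Lemma~\ref{lem:imitation}.\qed

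\subsection{Proof of Proposition~\ref{prop:patience}}

\begin{enumerate}
\item[(i)]
Apply Lemma~\ref{lem:imitation} with~$\tau=1$.

\item[(ii)]
For sufficiency, apply Lemma~\ref{lem:imitation} with~$\Prob(\tau=1)=\lambda$ and~$\Prob(\tau=\infty)=1-\lambda$.
For necessity, fix~$y\in L^2_0$ and apply Lemma~\ref{lem:matching} with~$\delta'=\delta<1$ and~$J=1$.
It gives~$K'^*y=\sum_kg_{1k}\delta^{k-1}K^{*k}y$ with each~$g_{1k}\in[0,1]$, and so
\[ \norm{K'^*y-g_{11}K^*y}\le\frac{\delta}{1-\delta}\norm{y}. \]
Letting~$\delta\to0$ shows that~$K'^*y=\lambda(y)K^*y$ for some~$\lambda(y)\in[0,1]$.
So~$K^*y\mapsto K'^*y$ is a well-defined linear map on~$K^*(L^2_0)$, and every non-zero vector there is an eigenvector.
Thus~$K'^*=\lambda K^*$ on~$L^2_0$ for a single~$\lambda\in[0,1]$, which means~$K'=\lambda K+(1-\lambda)\Pi$.

\item[(iii)]
Suppose dominance holds at some~$\delta<1$.
Theorem~\ref{thm:main} gives~$\tau$ with~$K'=\E[K^\tau]$ and~$\sum_k\delta^{1-k}\Prob(\tau=k)\le1$.
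This sum is non-increasing in~$\delta$, so Lemma~\ref{lem:imitation} applies at every higher discount factor.

\item[(iv)]
Sufficiency follows from Lemma~\ref{lem:imitation}, and necessity is trivial if~$\delta=1$.
Suppose~$\delta<1$ and dominance holds.
The proof of Theorem~\ref{thm:main} gives~$B=\beta(A)$ for a series whose coefficients sum to at most one.
But~$B=\lambda\delta^{1-k}A^k$, so Lemma~\ref{lem:global}(i) implies~$\beta(\zeta)=\lambda\delta^{1-k}\zeta^k$.
Hence~$\lambda\le\delta^{k-1}$.\qed
\end{enumerate}

\subsection{Proof of Proposition~\ref{prop:ar1}}

The Hermite polynomials in~$\theta/\sqrt{v}$ form an orthogonal basis of~$L^2(\pi)$, and the one of degree~$n$ is an eigenfunction of~$K_\rho$ with eigenvalue~$\rho^n$.
So~$K_\rho$ is mixing and has infinite order, and Theorem~\ref{thm:main} applies.

Suppose~$K_{\rho'}=\E[K_\rho^\tau]$.
The polynomials of degrees one and two give~$\rho'=\E[\rho^\tau]$ and~$(\rho')^2=\E[\rho^{2\tau}]$, where~$\rho^\infty=0$.
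So~$\rho^\tau$ has variance zero and equals~$\rho'>0$ almost surely.
Hence~$\tau$ equals a finite constant~$k$, and~\eqref{eq:acceleration} reduces to~$\rho'=\rho^k$ and~$\delta'\le\delta^k$.
Conversely, these conditions imply~\eqref{eq:acceleration} because~$K_\rho^k=K_{\rho^k}$.

If~$\delta'=\delta<1$, then~$\delta'\le\delta^k$ forces~$k=1$ and so~$\rho'=\rho$.
Therefore statement~(ii) of Theorem~\ref{thm:main} fails whenever~$\rho'\ne\rho$.\qed

\subsection{Proof of Proposition~\ref{prop:sticky}}

The kernel~$K$ is reversible, and its spectrum on~$L^2_0$ is a compact subset of~$[0,1)$, so it is mixing.
That spectrum contains two points~$\lambda_1<\lambda_2$, because otherwise~$K'$ would be a renewal kernel.

Suppose~$K'=\E[K^\tau]$, and let~$g(\zeta)\equiv\sum_k\Prob(\tau=k)\zeta^k$.
On~$L^2_0$ we have~$g(K)=K'=I-(I-K)/\alpha$.
By the spectral theorem, the function
\[ u(\zeta)\equiv g(\zeta)-1+\frac{1-\zeta}{\alpha} \]
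vanishes at~$\lambda_1$ and~$\lambda_2$.
It is convex on~$[0,1]$ and has~$u(1)\le0$, so it vanishes on all of~$[\lambda_1,1]$.
By analyticity it vanishes at zero too.
But~$u(0)=1/\alpha-1>0$, a contradiction.

So~$(K',\delta')$ is not an acceleration of~$(K,1)$.
By Proposition~\ref{prop:finite}(a), there is a simple problem in which learning is worthwhile in~$(K',\delta')$ but not in~$(K,1)$.
In that problem, $\Psi(K,\delta)\ge\Psi(K,1)\ge\Psi_0$ for every~$\delta$.\qed

\end{document}
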